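# Counting Directed Acyclic Graphs with Given Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-variable logic with counting quantifiers and an acyclicity axiom can describe the directed acyclic graphs (DAGs) with prescribed bounded degrees. Lifted inference counts them in polynomial time, but it does not say how their number grows. We give an asymptotic formula. Suppose that the in-degrees $a_i$ and out-degrees $b_i$ are bounded, that at least a fixed fraction of the $m$ edges leave sources, and that at least a fixed fraction enter sinks. Then the number of DAGs is

$$\frac{m!}{\prod_i a_i!\,b_i!}\exp\big(-Im-\kappa m^{1/3}+o(m^{1/3})\big).$$

Here $I$ is the value of an explicit finite-dimensional maximization problem, and $\kappa$ is given by the first zero of the Airy function and an integral along a plane curve. Both are positive exactly when $\sum_i a_ib_i>m$. If $\sum_i a_ib_i/m$ exceeds $1$ by a fixed margin, then the longest path in a uniformly random such DAG has order $m^{2/3}$ with high probability. The formula also holds with a single source, provided that linearly many vertices have in-degree one and out-degree at least two. Under the original conditions on sources and sinks, its exponential term extends to uniformly integrable degree sequences.

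**Keywords:** Lifted Inference, Enumerative Combinatorics, Directed Acyclic Graphs, Degree Sequences, Counting Quantifiers, Airy Function

## 1. Introduction

Weighted First Order Model Counting (WFOMC) underlies inference in statistical relational models, and it is also a general tool for enumeration. Malhotra, Bizzaro and Serafini [1] proved that WFOMC for two-variable logic with counting quantifiers (C²) stays polynomial in the domain size when one relation must be a DAG. Counting quantifiers prescribe degrees, so their result counts DAGs with given bounded in-degrees and out-degrees. Phylogenetic networks are their main example of this kind. They observe that the algorithm scales poorly on it, and they ask for a better understanding of the gap between lifted and optimal inference.

Without acyclicity, a classical formula is available: the number of digraphs with $m$ edges and bounded degrees $(a_i,b_i)$ is within a constant factor of $m!/\prod_i a_i!\,b_i!$ [4]. To our knowledge, not even the exponential order of the corresponding number of DAGs was known for general degree sequences.

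In this work we determine the cost of acyclicity to second order. For $a,b\ge1$, let $q_{ab}$ be the number of vertices with degrees $(a,b)$ divided by $m$, and let $q_0=1-\sum q_{ab}$. With $H(u,v)=\sum w_{ab}u^{a-1}v^{b-1}$, put

$$I=\max_{w>0}\ \Big\{\sum q_{ab}\log\frac{w_{ab}}{ab\,q_{ab}}+q_0\log\Big(\frac1{q_0}\int_0^1\!\!\int_0^1\max(1-H,0)\,du\,dv\Big)\Big\}.$$

We prove three results.

- **Theorem 1.** For bounded degrees, acyclicity costs a factor $\exp(-Im-\kappa m^{1/3}+o(m^{1/3}))$, where $\kappa$ is an integral along the curve $H=1$. We assume linearly many edges into sinks. We also assume either linearly many edges out of sources, or at least one source and linearly many vertices of in-degree one and out-degree at least two.
- **Theorem 2.** For uniformly integrable degree sequences with linearly many edges at sources and at sinks, the cost is $\exp(-Im+o(m))$. This allows the heavy-tailed degrees of citation networks.
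- **Theorem 3.** For bounded degrees, with linearly many edges at sources and at sinks and with $\sum a_ib_i\ge(1+\delta)m$ for a fixed $\delta>0$, the longest path of a uniformly random DAG has length $\Theta(m^{2/3})$ with high probability.

The proofs share one idea, which we call *counting by tilting* (Section 4). A digraph is acyclic when the queue of topological sorting does not run empty too early. We construct an explicit change of measure, with independent vertices, under which the expected queue length is exactly zero over a whole interval of the run. Its normalization gives $I$, and the cost of keeping the queue positive but short gives $\kappa$.

Section 2 discusses related work and Section 3 gives the background. Sections 5, 6 and 7 prove the three theorems.

## 2. Related Work

Polynomial-time WFOMC for C² is due to Kuželka [2]. The acyclicity axiom was added in [1], and further axioms in [3]. These works give exact algorithms rather than asymptotic formulas.

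Enumeration by degree sequence through random pairings goes back to [4, 5]. Recent results cover digraphs and oriented graphs in wide ranges of degrees [6, 7], without acyclicity. Our threshold $\sum a_ib_i=m$ is the threshold of Cooper and Frieze [8] for a giant strong component. DAGs have been counted by vertices and edges [9, 10]. The random DAG model of Karrer and Newman [11] prescribes degrees, but it also fixes a topological order in advance.

The closest earlier result is by Dovgal, de Panafieu, Ralaivaosaona, Rasendrahasina and Wagner [12]. They find the probability that a sparse digraph with independent edges is acyclic, including an Airy term of order $n^{1/3}$. Such terms also occur for compacted binary trees [13] and tree-child networks [14, 15]. These results are more precise than ours for their particular models, and they use generating functions or recurrences specific to those models. General binary phylogenetic networks were counted up to an exponential factor in [16], and asymptotically for few reticulations in [17].

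We borrow the queue from Kahn [18], random clocks on half-edges from Janson and Luczak [19], and switchings from McKay [22]. Our Airy test functions are suggested by the Ferrari–Spohn diffusion and by area-tilted random walks [20, 21]. Our queue does not have independent increments, so we prove the required estimates directly.

## 3. Background

### 3.1. Basic Notation

We write $x_+=\max(x,0)$, and $H_u,H_v$ for partial derivatives. Limits are taken as $m\to\infty$. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, constants and error terms depend only on the parameters $D,\delta$ below and, inside a proof, on a fixed $\varepsilon$. The constants in $O(\varepsilon)$ and $O(\varepsilon^{2/3})$ do not depend on $\varepsilon$.

### 3.2. Degree Sequences

A *degree sequence* is a list $\mathbf d=((a_i,b_i))_{i\le n}$ with $\sum a_i=\sum b_i=m\ge1$. We write $\mathrm{dag}(\mathbf d)$ for the number of DAGs on $\{1,\dots,n\}$, without parallel edges, in which vertex $i$ has in-degree $a_i$ and out-degree $b_i$.

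A vertex is a *source* if $a_i=0$, a *sink* if $b_i=0$, and *internal* otherwise. The *type* of an internal vertex is its pair $e=(a,b)$. Sums over $e$ range over the types that occur. If $n_e$ vertices have type $e$, we put $q_e=n_e/m$ and

$$q_0=1-\sum_e q_e,\qquad \alpha=1-\sum_e b\,q_e,\qquad \beta=1-\sum_e a\,q_e,\qquad \nu=\sum_e ab\,q_e .$$

Thus $\alpha m$ edges leave sources and $\beta m$ edges enter sinks. No DAG exists unless $\alpha,\beta>0$, and **we assume this throughout**.

**Definition 1.** A degree sequence is *$(D,\delta)$-tame* if all degrees are at most $D$, $\beta\ge\delta$, and $\alpha+\sum_{b\ge2}q_{(1,b)}\ge\delta$.

### 3.3. Pairings and Orders

Give vertex $i$ a set of $a_i$ labeled *in-stubs* and $b_i$ labeled *out-stubs*. A *pairing* is a bijection from the out-stubs to the in-stubs, and it defines a directed multigraph. Let $p^*(\mathbf d)$ be the probability that a uniform pairing is acyclic. Let $p(\mathbf d)$ be the probability that it is acyclic and has no parallel edges. Then

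$$\mathrm{dag}(\mathbf d)=\frac{m!}{\prod_i a_i!\,b_i!}\,p(\mathbf d).\tag{1}$$

An *order* is a linear order of the in-stubs. The last in-stub of an internal vertex is *closing*. All other in-stubs, including all those of sinks, are *loose*.

Given an order, start a first-in first-out queue with the out-stubs of the sources, listed vertex by vertex in a fixed way. At step $j$, remove the first out-stub and pair it with the $j$-th in-stub. If that in-stub is closing, append the out-stubs of its vertex in a fixed way. Let $S_j$ be the queue length before step $j$. The order is *valid* if $S_j\ge1$ for all $j\le m$.

**Proposition 1.** *This procedure is a bijection from valid orders to acyclic pairings.*

*Proof.* For a valid order, list the sources, then the internal vertices according to their closing stubs, and then the sinks. Every edge goes forward in this list.

Conversely, run the queue on an acyclic pairing and record the partner of each removed out-stub. If the queue became empty early, the tail of every unrecorded edge would have an unrecorded incoming edge, which gives a cycle. The two constructions are inverse to each other. ∎

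### 3.4. Probabilistic and Analytic Tools

**(T1)** [23] Take $n$ independent, identically distributed real variables. The probability that, for some $u$, the number of them below $u$ differs from its mean by more than $z$ is at most $2\exp(-2z^2/n)$.

**(T2)** [24] Suppose that, on a time interval, a martingale has jumps bounded by $C$ and predictable quadratic variation at most $V$. It moves a distance $z$ from its initial value with probability at most $2\exp(-z^2/(2V+2Cz))$.

**(T3)** [25] Let a finite-state Markov process make jumps of kinds $e$ at bounded, time-dependent rates $r_e$. Let $\Phi$ be a function of time and state that is Lipschitz in time, and let $\Delta_e\Phi$ be its change at a jump of kind $e$. Put

$$\mathcal L\Phi=\partial_t\Phi+\sum r_e\Delta_e\Phi,\qquad \mathcal H\Phi=\partial_t\Phi+\sum r_e\big(\exp(\Delta_e\Phi)-1\big).$$

Then $\Phi-\int\mathcal L\Phi\,dt$ and $\exp(\Phi-\int\mathcal H\Phi\,dt)$ are martingales. Suppose that the rates are changed to $r_e(1+z_e)$, with $|z_e|\le1/2$, until a stopping time. The relative entropy of the new law with respect to the old one is the expectation, under the new law, of

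$$\int\sum r_e\big((1+z_e)\log(1+z_e)-z_e\big)\,dt .$$

**(T4)** [26] Let $-\zeta=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$. For $x>0$, the function $\varphi(x)=\mathrm{Ai}'(x-\zeta)/\mathrm{Ai}(x-\zeta)$ satisfies

$$\varphi'+\varphi^2=x-\zeta .$$

It is decreasing, $\varphi(x)\sim1/x$ as $x\to0$, and $\varphi(\zeta)<-0.7$. For $x$ bounded away from $0$, we have $\varphi=O(\sqrt{1+x})$ and $\varphi',\varphi''=O(1)$.

## 4. Main Approach: Counting by Tilting

### 4.1. The Variational Problem

For positive weights $w=(w_e)$, define

$$H(u,v)=\sum_e w_eu^{a-1}v^{b-1},\qquad A(w)=\iint_{[0,1]^2}(1-H)_+,$$

$$J(w)=\sum_e q_e\log\frac{w_e}{ab\,q_e}+q_0\log\frac{A(w)}{q_0}.$$

Let $K=\{(u,v)\in[0,1]^2:H<1\}$, and let $|K|$ be its area.

**Lemma 1.** *The function $J$ attains its maximum $I$, and $I\ge0$. At a maximizer,*

$$A=q_0|K|,\qquad q_e|K|=w_e\iint_Ku^{a-1}v^{b-1},\tag{2}$$

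$$\alpha|K|=\int_0^1(1-H(u,1))_+\,du,\qquad \beta|K|=\int_0^1(1-H(1,v))_+\,dv.\tag{3}$$

*Proof.* For $w_e=ab\,q_e$ we have $A\ge\iint(1-H)=q_0$, so $J\ge0$ at this point.

Put $W=\prod w_e^{q_e}$ and $\gamma=\min(\alpha,\beta)/2$. Every term of $H$ is below $1$ on $K$, so $Wu^{q_0-\beta}v^{q_0-\alpha}\le1$ there. Hence

$$W^{1/(q_0-\gamma)}A\le\iint_{[0,1]^2}u^{-\frac{q_0-\beta}{q_0-\gamma}}\,v^{-\frac{q_0-\alpha}{q_0-\gamma}}<\infty .$$

It follows that $\exp J$ is at most $A^\gamma$ times a constant depending on $\mathbf d$. Thus $A$ is bounded away from zero on $\{J\ge0\}$. This bounds each $w_e$ above, and then $A\le1$ bounds each $w_e$ away from zero. So $\{J\ge0\}$ is compact, and a maximizer exists.

At a maximizer $A>0$, so $\{H=1\}$ has area zero. Differentiation gives $q_e=(q_0/A)\,w_e\iint_Ku^{a-1}v^{b-1}$. Summing over $e$ gives $1-q_0=(q_0/A)(|K|-A)$, and (2) follows.

By (2), $\alpha|K|=\iint_K\partial_v\big(v(1-H)\big)$. Integrating over each vertical section gives the first identity in (3). The second is symmetric. ∎

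From now on, $w$ is any maximizer. By (3),

$$H(0,1)\le1-\alpha|K|,\qquad H(1,0)\le1-\beta|K|.\tag{4}$$

Let $u_0$ be the largest $u\in[0,1]$ with $H(u,1)\le1$. Let $y(u)$ be the largest $v\in[0,1]$ with $H(u,v)\le1$. Then $y$ is positive and nonincreasing, $y=1$ on $[0,u_0]$, and $\int_0^1y=|K|$.

In expressions depending only on $u$, we evaluate $H$ and its derivatives at $(u,y(u))$. For $u>u_0$ we have $H=1$, and convexity in $v$ gives

$$yH_v\ge1-H(u,0)\ge\beta|K|.\tag{5}$$

Hence $y$ is smooth on $[u_0,1]$, with $y'=-H_u/H_v$. We put $\lambda=-y'/y\ge0$.

**Definition 2.** The *rate* of $\mathbf d$ is $I=\max J$. Its *Airy coefficient* is

$$\kappa=\frac{\zeta}{(2|K|)^{1/3}}\int_{u_0}^1\Big(\frac{H_u^2}{H_v}\Big)^{1/3}du .$$

**Proposition 2.** *If $\nu\le1$, then $I=\kappa=0$. If $\nu>1$, then $I>0$, $\kappa>0$, and*

$$(\nu-1)|K|=\int_{u_0}^1u\,y\,H_u\,du.\tag{6}$$

*Proof.* If $u_0=1$, then $|K|=1$, and (2) gives $w_e=ab\,q_e$. So $I=\kappa=0$ and $\nu=H(1,1)\le1$.

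If $u_0<1$, then $H(0,1)<1=H(u_0,1)$. Hence $H_u>0$ on the curve, and $\kappa>0$. By (2),

$$\nu|K|=\iint_K\partial_u\partial_v(uvH)=\int_0^1y\,(H+uH_u)\,du=|K|+\int_{u_0}^1u\,y\,H_u\,du .$$

This proves (6) and shows that $\nu>1$. For the weights $ab\,q_e$ we then have $H(1,1)>1$, so $A>q_0$ and $J>0$. ∎

**Lemma 2.** *If $\mathbf d$ is $(D,\delta)$-tame, then $|K|\ge\exp(-16/\delta^2)$, $y\ge c$ and $w_e\le C$. On $(u_0,1]$ we have $|y'|,|y''|\le C$ and $\lambda(u)\ge c\,u^D\sup\lambda$. In particular, $\kappa\le C$.*

*Proof.* Put $\gamma=\delta/4$. By (3), $y(1)\ge\beta|K|$, so $H(\gamma,\gamma|K|)\le1$.

We claim that also $H(\gamma|K|,\gamma)\le1$. If $\alpha\ge\delta/2$, this follows from $u_0\ge\alpha|K|$. Otherwise $\sum_{b\ge2}q_{(1,b)}\ge\delta/2$. Since $\sum_bw_{(1,b)}=H(0,1)<1$, equation (2) gives $\iint_Kv\ge2\gamma|K|$. So the part of $K$ above height $\gamma$ has area at least $\gamma|K|$. The claim follows because $H$ is monotone.

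As $H$ is convex in $(\log u,\log v)$, we have $H\le1$ on the arc of $uv=\gamma^2|K|$ between these two points. The area under the arc gives $|K|\ge\gamma^2|K|\log(1/|K|)$, which is the first bound.

Now $y\ge y(1)\ge c$, and $H(1,y(1))\le1$ bounds the weights. Implicit differentiation and (5) bound $y'$ and $y''$. Finally, $\lambda=H_u/(yH_v)$ and $(uy)^DH_u(1,1)\le H_u\le H_u(1,1)$. ∎

### 4.2. The Tilted Measure

Give every in-stub a random *position* in $[0,1]$, and order the in-stubs by position. For an internal vertex $i$, let $T_i$ be the position of its closing stub. Put

$$S(u)=\alpha m+\sum_{i:\,T_i<u}b_i-\#\{\text{in-stubs with position}<u\}.$$

The order is valid exactly when $S\ge1$ at the position of every in-stub. In that case $S\ge0$ everywhere. We use two probability measures.

- Under $P$, all positions are independent with density $y/|K|$. The order is then uniform.
- Under $Q$, different vertices are independent. The positions of an internal vertex of type $(a,b)$ have joint density proportional to $y(T_i)^b$ on $[0,1]^a$. The stubs of sinks are independent and uniform.

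**Lemma 3 (Counting by Tilting).** *We have*

$$\frac{dP}{dQ}=\exp\Big(-Im-\int_0^1\lambda S\,du\Big).\tag{7}$$

*In particular, $p^*(\mathbf d)\le\exp(-Im)$, with no bound on the degrees.*

*Proof.* By (2), the normalizing constant for type $e$ is

$$Z_e=\int_0^1a\,u^{a-1}y^b\,du=\frac{ab\,q_e|K|}{w_e}.$$

If $U_1,\dots,U_m$ are the positions, then

$$\frac{dP}{dQ}=|K|^{-m}\prod_eZ_e^{n_e}\cdot\frac{\prod_jy(U_j)}{\prod_iy(T_i)^{b_i}} .$$

The constant factor is $\exp(-Im)$, because $|K|=A/q_0$. In the other factor, substitute $\log y(u)=-\int_0^u\lambda$ and use

$$\#\{j:U_j\ge u\}-\sum_{i:\,T_i\ge u}b_i=S(u).$$

The last assertion follows from Proposition 1. ∎

### 4.3. The Queue under the Tilted Measure

We read the positions from right to left, so that **time is $t=1-u$**. Let $N_e(u)$ be the number of vertices of type $e$ with $T_i<u$. Let $B(u)$ be the number of in-stubs below $u$ that belong to sinks or to vertices with $T_i\ge u$. Then

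$$S=\alpha m+\sum_e(b-a)N_e-B.\tag{8}$$

Put $M=m/|K|$ and

$$\rho_e=\frac{w_e}{b}u^{a-1}y^b,\qquad F_e(u)=\int_0^u\rho_e,\qquad g_e=\frac{\rho_e}{F_e}\le\frac au,$$

$$\rho_*(u)=\beta|K|+\sum_e(a-1)\int_u^1\frac{\rho_e(v)}{v}\,dv .$$

Under $Q$, the closing position of a vertex of type $e$ has density $M\rho_e/n_e$. Given this position $T_i$, its other stubs are independent and uniform on $[0,T_i]$. Therefore $((N_e)_e,B)$ is a Markov process with the following jumps.

| Kind | Rate | Effect | Change of $S$ |
|---|---|---|---|
| $e=(a,b)$ | $r_e=g_eN_e$ | $N_e\to N_e-1$, $\ B\to B+a-1$ | $s_e=1-b$ |
| $*$ | $r_*=B/u$ | $B\to B-1$ | $s_*=1$ |

We write $\sum^*$ for a sum over all kinds, including $*$, and put $\sigma^2=\sum^*s_e^2\rho_e$. Let $X$ be the state vector minus its mean under $Q$. Let $Y=S-\mathbb E_QS$, which is a linear function of $X$ by (8).

**Lemma 4.** *Under $Q$, we have $\mathbb EN_e=MF_e$ and $\mathbb EB=Mu\rho_*$. Moreover,*

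$$\mathbb ES(u)=M\int_u^1(1-H(v,1))_+\,dv,\qquad \mathcal LY=\sum\nolimits^*s_e(r_e-M\rho_e),\tag{9}$$

$$\kappa m^{1/3}=\zeta\int_0^1\big(M\sigma^2\lambda^2/2\big)^{1/3}du.\tag{10}$$

*If $\mathbf d$ is $(D,\delta)$-tame, then $\rho_*$ and $\sigma^2$ take values in $[c,C]$ and are $C$-Lipschitz, and*

$$Q\big(\sup_u\|X\|>z\big)\le C\exp(-cz^2/m).\tag{11}$$

*Proof.* The two means follow from the description of $Q$ above. So every rate $r_e$ has mean $M\rho_e$, which gives the formula for $\mathcal LY$.

The key identity is $\sum^*\rho_e=y$. The derivative of the left side in $u$ is $Hy'$. This equals $y'$, since $H=1$ wherever $y'\ne0$. At $u=1$, the left side is $\beta|K|+\int_0^{y(1)}H(1,v)\,dv$, which equals $y(1)$ by (3).

Since $\sum_eb\rho_e=yH$, the derivative of $\mathbb ES$ in $u$ is $My(H-1)$. Together with $S(1)=0$, this proves (9). For $u>u_0$,

$$\sigma^2=y+\sum_e(b^2-2b)\rho_e=y+y^2H_v-yH=y^2H_v,$$

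which proves (10).

The bounds on $\rho_*$ and $\sigma^2$ follow from Lemma 2, the key identity, and $\sigma^2\ge\rho_*\ge\beta|K|$. For (11), note that $B+\sum aN_e$ counts all in-stubs below $u$. Apply (T1) to the stubs of sinks and, for each type and each $j$, to the $j$-th smallest positions of the vertices of that type. ∎

By (9), $S\ge Y$ everywhere, and $S=Y$ on $[u_0,1]$. In particular, $\lambda S=\lambda Y$.

## 5. DAGs with Bounded Degrees

In this section $\mathbf d$ is $(D,\delta)$-tame. For a positive function $\mu(u)$, which will approximate $\lambda$, we use the scales

$$h=\Big(\frac{M\sigma^2}{2\mu}\Big)^{1/3},\qquad k=\mu h=\frac{M\sigma^2}{2h^2}=\Big(\frac{M\sigma^2\mu^2}{2}\Big)^{1/3}.\tag{12}$$

Both have order $m^{1/3}$ when $c\le\mu\le C$.

### 5.1. The Upper Bound

Fluctuations of the state give the queue a random drift. The term $\theta Y$ in the next proof shows that this drift cannot lower the cost.

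**Proposition 3.** $p^*(\mathbf d)\le\exp\big(-Im-\kappa m^{1/3}+o(m^{1/3})\big)$.

*Proof.* By Lemma 3, we must bound $\Xi=\mathbb E_Q[\exp(-\int\lambda S);\ \text{valid}]$. Fix a small $\varepsilon>0$. If $\sup\lambda\le\varepsilon$ or $u_0\ge1-3\varepsilon$, then $\kappa=O(\varepsilon^{2/3})$, and we use $\Xi\le1$.

Otherwise we work on $[u_0+\varepsilon,1]$. There $S=Y$, and $\lambda\ge c$ by Lemma 2. Take $\mu=(1-\varepsilon)\lambda$ in (12). Let $\chi$ vanish at both ends of this interval, equal $1$ on $[u_0+2\varepsilon,1-\varepsilon]$, and be linear on the two remaining pieces. Define

$$x=\frac Yh,\qquad \psi(x)=\log\mathrm{Ai}(x+\varepsilon-\zeta),\qquad \xi=\frac{\psi'(x)}h,\qquad \theta=\frac{\mathcal LY}{M\sigma^2},$$

$$\Phi=\chi\cdot\big(\psi(x)-\theta Y\big).$$

Stop the process if $Y<0$ or $\|X\|>m^{0.7}$.

The rates are linear in the state. Hence $\mathcal LX$, $M\theta$ and $M\mathcal L\theta$ are linear in $X$, with bounded coefficients on our interval. Before stopping, we therefore have

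$$r_e=M\rho_e+O(m^{0.7}),\quad \theta,\ \mathcal L\theta=O(m^{-0.3}),\quad \Delta_e\theta=O(1/m),\quad 0\le x=O(m^{0.37}).$$

Write $\mathcal E$ for any term that is $o(m^{1/3}(1+x))$. By (T4), both $\psi(x)$ and $x\psi'(x)$ are $O((1+x)^{3/2})$, so they are such terms. So is $\theta Y$. Thus the time derivatives of $h$ and $\chi$ contribute only $\mathcal E$. Taylor's formula and the product rule give

$$\mathcal L\psi(x)=M\sigma^2\theta\xi+k\psi''(x)+\mathcal E,$$

$$\mathcal L(\theta Y)=\theta\,\mathcal LY+Y\mathcal L\theta+\sum\nolimits^*r_es_e\Delta_e\theta=M\sigma^2\theta^2+\mathcal E .$$

The jumps of $\Phi$ are

$$\Delta_e\Phi=\chi\cdot\big(s_e(\xi-\theta)+O((1+x)m^{-2/3})\big)=o(1).$$

Using $(z+z')^2\le(1+m^{-0.1})z^2+(1+m^{0.1})z'^2$, we obtain

$$\mathcal H\Phi-\mathcal L\Phi\le\big(\tfrac12+o(1)\big)\chi M\sigma^2(\xi-\theta)^2+\mathcal E .$$

Now $\theta\xi-\theta^2+\frac12(\xi-\theta)^2=\frac12\xi^2-\frac12\theta^2$, and $\frac12M\sigma^2\xi^2=k\psi'^2=O(m^{1/3}(1+x))$. Consequently,

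$$\mathcal H\Phi\le\chi k(\psi''+\psi'^2)-\big(\tfrac12-o(1)\big)\chi M\sigma^2\theta^2+\mathcal E .$$

Since $\psi''+\psi'^2=x+\varepsilon-\zeta$ and $kx=(1-\varepsilon)\lambda S$, this gives

$$\mathcal H\Phi\le\lambda S-(\zeta-\varepsilon)\chi k+o(m^{1/3}).$$

Apply (T3) to the stopped exponential martingale, noting that $\Phi=0$ at both ends of the interval. A valid order can be stopped only through $\|X\|>m^{0.7}$. By (11),

$$\Xi\le\exp\Big(-(\zeta-\varepsilon)\int\chi k+o(m^{1/3})\Big)+C\exp(-cm^{0.4}).$$

By (10), $(\zeta-\varepsilon)\int\chi k=(\kappa-O(\varepsilon))m^{1/3}$. Let $\varepsilon\to0$. ∎

### 5.2. The Lower Bound

We construct valid orders with two further properties, which will let us remove parallel edges. If the $j$-th in-stub is loose, let $B_j$ be the value of $B$ just before the backward process reaches it. This value counts the stub itself.

**Definition 3.** An order is *good* if:

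1. it is valid;
2. $S_j>2D^2$ whenever the $j$-th stub closes a vertex of in-degree at least two;
3. $\sum_{j\text{ loose}}1/B_j\le m^{0.31}$.

**Proposition 4.** $P(\text{good})\ge\exp\big(-Im-\kappa m^{1/3}-o(m^{1/3})\big)$.

*Proof.* Fix $\varepsilon>0$. By Lemma 2, we can choose a $C$-Lipschitz function $\mu\ge\lambda+\varepsilon$ on $[0,1]$ such that

$$\zeta\int_0^1k\le\big(\kappa+O(\varepsilon^{2/3})\big)m^{1/3}.\tag{13}$$

Indeed, take $\lambda+\varepsilon$ and replace its jump at $u_0$ by a linear piece of width $\varepsilon$ to the left of $u_0$, cut off at $0$ if necessary. Put

$$\ell=\lceil m^{0.32}\rceil,\qquad L=m^{0.02},\qquad u_*=m^{-0.35}.$$

We bound $\mathbb E_Q[\exp(-\int\lambda S);\ \text{good}]$ from below in three stages, using the Markov property.

**Stage 1: $u$ goes from $1$ to $1-1/m$.** We require that this interval contain exactly $\ell$ stubs, all belonging to sinks. The probability is at least $c\,m^{-\ell}$, and $\int\lambda S=o(1)$ on this interval. At its end, $N_e=n_e$ and $Y=\ell-O(1)$.

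**Stage 2: $u$ goes from $1-1/m$ to $u_*$.** Let $\tau$ be the first time at which $u=u_*$ or one of the conditions

$$\ell/2<Y<m^{1/3}\log^3m,\qquad |N_e-MF_e|<m^{0.02}\sqrt{mu}\quad\text{for all }e\tag{14}$$

fails. Put $\eta=m^{0.02}/\sqrt{mu}$, so that $\eta\le m^{-0.3}$. Before $\tau$, equations (8) and (14) give

$$B=Mu\rho_*\,(1+O(\eta)),\qquad r_e=M\rho_e+O(m\eta)\quad\text{for all kinds.}\tag{15}$$

*The control.* Put $x=(Y-\ell)/h$. Define $\psi$ by $\psi(0)=0$ and

$$\psi'(x)=L\quad(x\le0),\qquad \psi'(x)=L\tanh\big(\varphi(x)/L\big)\quad(x>0).$$

By (T4), $\psi$ is smooth. In the range $x=O(\log^3m)$, its $j$-th derivative is $O(L^j)$ for $j=1,2,3$. In that range we also have

$$\psi''+\psi'^2\ge x-\zeta-o(1).\tag{16}$$

This is clear for $x\le0$. For $x>0$, the inequality $\sinh^2z\ge z^2$ shows that the left side is at least $(x-\zeta)/\cosh^2(\varphi/L)$. This suffices if $x\le\zeta$. If $x>\zeta$, use $\varphi^2=O(x)$.

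Let $\xi=\psi'(x)/h=O(m^{-0.31})$. Define a law $\tilde Q$ by changing the rates, until $\tau$, to

$$\tilde r_e=r_e(1+s_e\xi),\qquad \tilde r_*=M\rho_*(1+\xi)-\sum_es_e(1+s_e\xi)(r_e-M\rho_e).$$

By (15), $\tilde r_*/r_*=1+\xi+O(\eta)$. The last rate is chosen so that the drift of $Y$ is exactly

$$\tilde{\mathcal L}Y=M\sigma^2\xi.\tag{17}$$

Let $G$ be the event that (14) holds up to and including $u_*$, and that $N_e(u_*)\le Cm^{0.3}$ for all types with $a\ge2$. We show that $\tilde Q(G)\to1$.

*The queue stays in range.* Let $W$ be the martingale part of $Y$ under $\tilde Q$, stopped at $\tau$. Apply (T2) with a union bound over a time grid of mesh $1/m$. With probability $1-o(1)$,

$$|W_t-W_s|\le C\big(\sqrt{m(t-s)}\,\log m+\log^2m\big)\quad\text{for all }s<t.\tag{18}$$

Suppose that, during a time interval, the drift has a fixed sign and size at least $\gamma$, where $\gamma\le m$. By (18), $Y$ moves against the drift by at most $O(m\log^2m/\gamma)$.

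When $Y\le\ell$, the drift is at least $cm^{2/3}L$. Hence $Y\ge\ell-O(m^{1/3}\log^2m/L)=\ell-o(\ell)$. When $Y\ge Cm^{1/3}$, with $C$ so large that $x\ge\zeta$, the drift is at most $-cm^{2/3}$. Hence $Y=O(m^{1/3}\log^2m)$. So the first condition in (14) still holds at $\tau$.

*The other coordinates stay in range.* Let $U=Y-W$, so that $dU=M\sigma^2\xi\,dt$. By (18) and the bound on $Y$,

$$|U_t-U_s|\le Cm^{0.01}\sqrt{m(1-s)}\qquad(s<t\le\tau).$$

The function $f=g_e/(M\sigma^2)$ is $O(1/(mu))$, and its time derivative $\dot f$ is $O(1/(mu^2))$. With $t_0=1/m$, integration by parts gives

$$\int_{t_0}^tg_e\xi\,ds=f(t_0)(U_t-U_{t_0})+\int_{t_0}^t\dot f(s)(U_t-U_s)\,ds=O\Big(\frac{m^{0.01}}{\sqrt{mu}}\Big).\tag{19}$$

We may construct $\tilde Q$ by giving the internal vertices independent exponential clocks of mean one. A vertex of type $e$ leaves the count $N_e$ when $\Gamma_e=\int_{t_0}^tg_e(1+s_e\xi)\,ds$ reaches its clock. By (19),

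$$n_e\exp(-\Gamma_e)=MF_e\cdot\big(1+O(m^{0.01}/\sqrt{mu})\big).$$

With probability $1-o(1)$, for every $z$ the number of these clocks above $z$ differs from its mean $\bar n=n_e\exp(-z)$ by at most $(1+\sqrt{\bar n})\log^2m$. This follows from Chernoff's bound at integer values of $\bar n$ and monotonicity.

Since $MF_e\le Cmu^a$, we get $|N_e-MF_e|=O(m^{0.01}\sqrt{mu})$ up to and including $\tau$. So the process reaches $u_*$, and $N_e(u_*)=O(m^{0.3})$ when $a\ge2$. This proves $\tilde Q(G)\to1$.

*The cost of the control.* Let $V=\log(d\tilde Q/dQ)+\int_{t_0}^\tau\lambda S\,dt$. The entropy integrand in (T3) is

$$\tfrac12M\sigma^2\xi^2+O\big(m|\xi|\eta+m\eta^2+m|\xi|^3\big)=k\psi'^2+O(m^{0.21}/u).$$

Taylor's formula, (15) and (17) give

$$\tilde{\mathcal L}\psi(x)=2k\psi'^2+k\psi''+o(m^{1/3}).$$

Also $\lambda S=\lambda Y\le\mu Y=kx+O(\ell)$. By (16),

$$k\psi'^2+\lambda S\le\tilde{\mathcal L}\psi(x)+\zeta k+o(m^{1/3}).$$

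Integrate up to $\tau$ and take expectations. By (T3), the term $\tilde{\mathcal L}\psi$ contributes only the change of $\psi$, which is $O(L\log^3m)$. Therefore

$$\tilde{\mathbb E}V\le\zeta\int_0^1k+o(m^{1/3}).$$

Since $-V\le\exp(-V)$ and $\tilde{\mathbb E}\exp(-V)\le1$, we have $\tilde{\mathbb E}[V;G]\le\tilde{\mathbb E}V+1$. By Jensen's inequality, this stage contributes

$$\tilde{\mathbb E}[\exp(-V);G]\ge\tilde Q(G)\exp\Big(-\frac{\tilde{\mathbb E}V+1}{\tilde Q(G)}\Big)\ge\exp\Big(-\zeta\int_0^1k-o(m^{1/3})\Big).$$

**Stage 3: $u$ goes from $u_*$ to $0$.** On $G$, there remain $O(mu_*)$ stubs, and $\log y$ varies by $O(u_*)$ on this interval. So their conditional density relative to independent uniform positions is at least $\exp(-Cmu_*^2)=\exp(-Cm^{0.3})$.

We also have $\int_0^{u_*}\lambda S\le Cm^{0.3}$. Indeed, $\lambda$ vanishes here unless $u_0<u_*$. In that case $S(u_*)=Y(u_*)$, and so $S=O(mu_*)$ on the interval.

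Only $r=O(m^{0.3})$ of the remaining stubs belong to vertices with $a\ge2$ and $T_i<u_*$. We require these to be the rightmost stubs in $[0,u_*]$. For uniform positions this has probability at least $m^{-r}$, and $S\ge\ell/3$ while they are processed.

Each of the other stubs changes $S$ by an amount that does not depend on their order. Read from left to right, they take $S$ from $\alpha m\ge1$ to a value at least $\ell/3$. Every sequence of increments has a cyclic shift whose partial sums stay on or above their chord: start where the difference from the chord is smallest. Hence, with probability at least $1/m$, we have $S\ge1$ throughout. This stage contributes at least $\exp(-o(m^{1/3}))$.

**The resulting orders are good.** The first two conditions hold by construction. For the third, in Stages 1 and 2 we have $B\ge cmu$, while only $O(mu)$ stubs lie below $u$. So $B_j\ge cj$, and these stages contribute $O(\log m)$ to the sum. The $r$ special stubs of Stage 3 contribute at most $r$. Below them, $B$ never increases and drops by one at each loose stub, which contributes $O(\log m)$.

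Multiply the three contributions, apply (7) and (13), and let $\varepsilon\to0$. ∎

### 5.3. Removing Parallel Edges

**Proposition 5.** $p(\mathbf d)\ge\exp(-o(m^{1/3}))\,P(\text{good})$.

*Proof.* Goodness depends only on the identities of the closing stubs and their places in the order. Condition on these data, and fill the other places from right to left. At place $j$, the stub is uniform among $B_j$ available loose stubs.

Call $j$ *crowded* if one of the next $D-1$ places holds a stub of the same vertex. A crowded place is loose, and a loose place is crowded with probability at most $D^2/B_j$. By Markov's inequality, at least half of the good orders have at most $r=2D^2m^{0.31}$ crowded places.

The out-stubs of a vertex are served consecutively. So in each bundle of parallel edges, all but the last end at crowded places. The pairing of such an order therefore has at most $r$ surplus edges.

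Fix the vertex list from the proof of Proposition 1, and suppose that $i\to j$ is a repeated edge. Cut the list just before $j$ if $j$ is internal, and just before the sinks otherwise. The number of edges across this cut depends only on the list and the degrees. It exceeds $2D^2$: in the first case it is at least the queue length before $j$ closes, and in the second it is $\beta m$.

Thus some edge $i'\to j'$ crosses the cut with $i'$ not a parent of $j$ and $j'$ not a child of $i$. Replace $i\to j$ and $i'\to j'$ by $i\to j'$ and $i'\to j$. All edges still go forward, and the number of surplus edges decreases.

After at most $r$ switchings, the pairing has no parallel edges. Each pairing can be reached in this way from at most $m^{2r}$ pairings. Hence $p(\mathbf d)\ge\frac12m^{-2r}P(\text{good})$. ∎

Equation (1), the inequality $p\le p^*$, and Propositions 2–5 give the main result.

**Theorem 1.** *Fix $D$ and $\delta>0$. Uniformly over $(D,\delta)$-tame degree sequences, as $m\to\infty$,*

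$$\mathrm{dag}(\mathbf d)=\frac{m!}{\prod_i a_i!\,b_i!}\exp\big(-Im-\kappa m^{1/3}+o(m^{1/3})\big),$$

*with $I$ and $\kappa$ as in Definition 2. The probability that a uniform pairing is acyclic is also $\exp(-Im-\kappa m^{1/3}+o(m^{1/3}))$. Both $I$ and $\kappa$ vanish if $\nu\le1$, and both are positive if $\nu>1$.*

**Example 1.** Let all internal vertices have type $(2,2)$, as in a circuit of gates with two inputs and two outputs. Then $\beta=\alpha$, $\nu=2(1-\alpha)$ and $H=wuv$. For $\alpha<1/2$ we have $|K|=(1+\log w)/w$, and (3) gives $1+\log w=1/(2\alpha)$. Hence

$$I=\alpha-\frac12-\frac{1-\alpha}2\log(2-2\alpha)-\frac{1+\alpha}2\log(2\alpha),\qquad \kappa=\frac{\zeta\,(1-2\alpha)}{2\alpha^{2/3}} .$$

**Example 2.** A rooted phylogenetic network has a single source. Its degree sequence is $(D,\delta)$-tame if its degrees are at most $D$ and it has at least $\delta m$ leaves and $\delta m$ tree nodes. Theorem 1 counts the vertex-labeled networks with any such degrees, binary or not.

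**Remark 1.** In C², define unary predicates by

$$P_{ab}(x)\leftrightarrow\big(\exists^{=a}y.\,R(y,x)\wedge\exists^{=b}y.\,R(x,y)\big)\qquad(a,b\le D).$$

Require every element to satisfy one of them, and add the axiom $Acyclic(R)$ of [1]. For a fixed cardinality vector $\mathbf k$ of these predicates, the WFOMC is $\binom n{\mathbf k}\mathrm{dag}(\mathbf d)$ times a product of weights. For tame vectors, Theorem 1 therefore estimates it through an optimization in at most $D^2$ variables, whatever the domain size.

## 6. DAGs with Unbounded Degrees

**Definition 4.** A family of degree sequences is *uniformly integrable* if for every $\varepsilon>0$ there is a $D$ with the following property. In each member, the vertices with $\max(a_i,b_i)>D$ own at most $\varepsilon m$ stubs in total.

**Theorem 2.** *Along a uniformly integrable family with $m\to\infty$ and $\alpha,\beta\ge\delta>0$,*

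$$\mathrm{dag}(\mathbf d)=\frac{m!}{\prod_i a_i!\,b_i!}\exp\big(-Im+o(m)\big).$$

*Proof.* Lemma 3 gives the upper bound. For the lower bound, take $\varepsilon$ small in terms of $\delta$, and take $D$ from Definition 4. Call a vertex *heavy* if one of its degrees exceeds $D$, and *light* otherwise. The heavy vertices own $j\le\varepsilon m$ stubs. By uniform integrability, the largest degree is $o(m)$.

One at a time, pair the heavy in-stubs with stubs of light sources, and the heavy out-stubs with stubs of light sinks, avoiding parallel edges. Each step has at least $\delta m-2\varepsilon m-o(m)\ge\delta m/2$ choices.

What remains is a $(D,\delta/2)$-tame sequence $\mathbf d'$ with $m'=m-j$ edges. Its rate $I'$ does not depend on the choices. Every acyclic pairing of $\mathbf d'$ without parallel edges completes such a pairing of $\mathbf d$. By Theorem 1,

$$p(\mathbf d)\ge(\delta/2)^j\exp\big(-I'm'-o(m)\big).$$

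It remains to compare the rates. Extend a maximizer $w'$ for $\mathbf d'$ by $w_e=ab\,q_e$ on the heavy types. These types contribute zero to the first sum in $J(w)$. Since $m\ge m'$,

$$Im\ge mJ(w)\ge I'm'-m'q_0'\log\frac{A(w')}{q_0'}+mq_0\log\frac{A(w)}{q_0}.$$

The added terms of $H$ have total integral at most $\varepsilon$, so $|A(w)-A(w')|\le\varepsilon$. Also $q_0=q_0'+O(\varepsilon)$. By Lemma 2, $q_0'$ and $A(w')=q_0'|K'|$ are bounded below in terms of $\delta$ alone. Thus $Im\ge I'm'-O(\varepsilon m)$, with a constant depending only on $\delta$. Let $\varepsilon\to0$. ∎

## 7. Longest Paths

The *depth* of a vertex is the length of a longest path ending at it. A *layer* consists of the out-stubs of all vertices of one depth. The length of the longest path equals the number of nonempty layers.

By induction on depth, the queue serves the layers one after another, and it contains exactly one whole layer when service of that layer begins. While a layer of size $g$ is served, the queue length is at most $Dg$. Hence

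$$\text{number of layers}\le D\sum_{j=1}^m\frac1{S_j}.\tag{20}$$

**Theorem 3.** *Fix $D$ and $\delta>0$. Let all degrees be at most $D$, and let $\alpha,\beta\ge\delta$ and $\nu\ge1+\delta$. With probability $1-o(1)$, the longest path in a uniformly random DAG with degree sequence $\mathbf d$ has length between $cm^{2/3}$ and $Cm^{2/3}$.*

*Proof.* A uniform DAG is obtained by conditioning $P$ on an event of probability $p(\mathbf d)$. By Theorem 1, we may discard events of $P$-probability $O(\exp(-Im-(\kappa+1)m^{1/3}))$. By (7), among valid orders we may also discard events of $Q$-probability $O(\exp(-(\kappa+1)m^{1/3}))$.

*Lower bound.* By (6) and Lemma 2, $\lambda\ge c$ on some interval $[1-c,1]$. Fix a small $c_1>0$, and let $\Sigma$ be the sum of $S_j$ over the last $\lceil c_1m\rceil$ steps.

Under $P$, the sorted positions are independent of the order. Each of the last $\lceil c_1m\rceil$ gaps between them lies in $[1-c,1]$ and has length at least $c'/m$ with probability at least $3/4$, for a small $c'>0$. By Markov's inequality, with probability at least $1/2$ the gaps that fail carry at most half of $\Sigma$. So, given any valid order, $\int\lambda S\ge c\Sigma/m$ with probability at least $1/2$. By (7),

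$$P\big(\text{valid},\ \Sigma>zm^{4/3}\big)\le2\exp\big(-Im-czm^{1/3}\big).$$

We may therefore assume that $\Sigma\le Cm^{4/3}$. A layer with $g$ stubs served during these steps contributes at least $g^2/2$ to $\Sigma$. By Cauchy–Schwarz, there are at least $(c_1m)^2/(2\Sigma)\ge cm^{2/3}$ layers.

*Upper bound.* By (11), we may assume that $\|X\|\le Cm^{2/3}$ throughout. By (3), $u_0\ge c$. The function $1-H(u,1)$ is concave and vanishes at $u_0$. So (4) and (9) give $\mathbb E_QS(u)\ge cm(u_0-u)^2$ for $u\le u_0$.

Choose $C_1$ large and put $u_1=u_0-C_1m^{-1/6}$. Then $S\ge m^{2/3}$ below $u_1$, and this range contributes $O(m^{1/3})$ to (20).

On $[u_1,1]$, we have $r_e=M\rho_e+O(m^{2/3})$ under $Q$. Condition on the past and on the time of a jump, and let $s$ be the jump of $S$. Then $\mathbb Es^2\ge c$. By (9), $\mathbb Es=O(m^{-1/3})$ on $[u_0,1]$ and $\mathbb Es=O(m^{-1/6})$ on $[u_1,u_0]$.

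Treat the two intervals separately, with $h=c_2m^{1/3}$ and $h=c_2m^{1/6}$ respectively. For small $c_2$, we have $\mathbb E\exp(-s/h)\ge1+c/h^2$. Put $f(S)=1-\exp(-(S+D)/h)$. Using $1/(\exp z-1)\ge1/z-1/2$, we get, for $S\ge1$,

$$\mathbb Ef(S+s)\le f(S)\exp\Big(-\frac c{hS}+\frac C{h^2}\Big).$$

Thus $f(S)\exp\sum\big(c/(hS)-C/h^2\big)$ is a nonnegative supermartingale. Here the sum is over the jumps made so far in the interval, using the value of $S$ before each jump. We omit the first jump of the process, which starts from $S=0$, and we stop if $S\le0$ or the bound on $X$ fails.

The supermartingale starts at a value at most $1$, and on a valid order it ends with $f(S)\ge c/h$. By Markov's inequality, we may assume that the sum is at most $(\kappa+2)m^{1/3}$. If the interval contains $N$ jumps, this says

$$\sum\frac1S\le C\Big(\frac Nh+hm^{1/3}\Big).$$

On the first interval $N\le m$. On the second, $N=O(m^{5/6})$ by the bound on $X$. Both sums are $O(m^{2/3})$, and (20) completes the proof. ∎

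## Conclusion

For tame degree sequences, the cost of acyclicity is governed by one plane curve. The region below it determines the exponential rate, and an integral along it determines the Airy correction. When sources and sinks carry linearly many edges, the same change of measure gives the rate for uniformly integrable degrees. For bounded degrees a fixed margin above the threshold, it also gives the order of the longest path.

Theorem 1 leaves a factor $\exp(o(m^{1/3}))$ undetermined. It also does not cover sequences in which sources and sinks both carry $o(m)$ edges, although the upper bound of Lemma 3 holds there. For lifted inference, the natural next step is to allow constraints between the 1-types of adjacent elements:

> *For which C² sentences with bounded-degree models does the acyclicity axiom have a cost of the same two-term form?*
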